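# Convergence Time and the TD Error Variance: The Exact Exponent for Every Sampling Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bradtke and Barto conjectured that the convergence time of temporal difference (TD) learning is linear in the TD error variance, $\sigma_{\rm TD}$. We determine the true dependence for compact representations, for every Markov chain $P$ and every positive distribution $\mu$ from which its states are sampled. The answer is governed by one number $a^*\in(0,1]$, defined through the $L_p$ numerical radii of $P$. Consider the worst case over $m$ features and over enlargements of the state space that leave the sampling bias unchanged. The optimal time to reach accuracy $\varepsilon$ is then $m\,\sigma_{\rm TD}^{2a^*-1}/\varepsilon^2$ if $a^*\ge 1/2$ and $m/\varepsilon^{1/a^*}$ otherwise, up to logarithms and arbitrarily small changes in the exponents. The linear law holds exactly when $\mu$ is a discounted occupancy distribution. For every nonstationary $\mu$, the exponent $1/a^*$ grows in proportion to the horizon. One instrumental variable algorithm attains all these rates without knowing $\mu$, $P$ or $\sigma_{\rm TD}$. The same number $a^*$ determines how approximation error is amplified.

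**Keywords:** Reinforcement learning, Temporal Difference Methods, Instrumental Variables, Off-Policy Evaluation, Minimax Rates

## 1. Introduction

Least-Squares TD (LS TD) treats the Bellman equation as a regression with noisy inputs and removes the resulting bias with an instrumental variable (Bradtke & Barto, 1996). The paper that introduced it closes with three points. Its authors conjecture that convergence time is linear in $\sigma_{\rm TD}$. They note that their convergence theorems allow states to be drawn from any positive distribution. They also name compact representations as the real goal.

We take these points together. Given a chain and a way of sampling its states, how many transitions does a compact representation need, and how does this number depend on $\sigma_{\rm TD}$?

We attach to each chain, sampling distribution and discount factor a *sampling index* $a^*$, and show that the optimal convergence time is

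$$
n(\varepsilon)\approx
\begin{cases}
m\,\sigma_{\rm TD}^{\,2a^*-1}\,\varepsilon^{-2}, & a^*\ge 1/2,\\
m\,\varepsilon^{-1/a^*}, & a^*\le 1/2.
\end{cases}
\tag{1}
$$

Theorem 4 is the precise statement. The lower bound is not confined to specially designed chains: every chain and sampling distribution produces hard problems with its own exponent. The upper bound comes from replacing the instrument of LS TD by powers of differences of candidate value functions.

Section 2 describes the problem. Section 3 shows that LS TD itself does not obey the linear law, and Section 4 reviews earlier results. Section 5 introduces the index and the algorithms. Section 6 proves that no algorithm has better exponents, and Section 7 draws the consequences for sampling.

## 2. Policy Evaluation from Sampled Transitions

A fixed policy gives a Markov chain with finite state set $X$ and transition matrix $P$. Each transition yields a reward whose distribution depends on that transition. For a discount factor $0<\gamma<1$, the value function satisfies $V(x)=E[r+\gamma V(y)\mid x]$, where $y$ is the next state. We choose units so that $|r|\le1$ and $|V|\le 1$.

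Except in Theorem 2, the data are $n\ge3$ independent transitions $(x_i,r_i,y_i)$. The state $x_i$ is drawn from a distribution $\mu$, regarded as a row vector, with $\mu_x>0$ for all $x$.

*Table 1.* Notation.

| Symbol | Meaning |
|---|---|
| $E$, $\hat E$ | expectation over a transition $(x,r,y)$; average over the sample |
| $\Vert f\Vert_p$ | $(E\lvert f(x)\rvert^p)^{1/p}$ |
| $\delta_f$ | the TD error $r+\gamma f(y)-f(x)$ |
| $\sigma_{\rm TD}$ | the TD error variance $E\delta_V^2$ |
| $\phi_x$, $\phi_x'$ | the feature vector of $x$, in $\mathbb R^m$, and its transpose |
| $K$ | an absolute constant, which may change from line to line |
| $c$, $C$ | positive constants depending only on $\mu,P,\gamma$ and the exponent $a$ |

Compact representations matter when states are too numerous to tabulate. We therefore let the state space grow while the sampling bias stays fixed. Let $Q$ be any finite chain with a positive stationary distribution $\pi$. An *extension* of $(\mu,P)$ is the pair $(\mu\otimes\pi,\;P\otimes Q)$, with its states renamed arbitrarily. The added component moves independently of the original one and is sampled without bias.

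Consider all problems on extensions of $(\mu,P)$ with $\sigma_{\rm TD}\le v$ and $V(x)=\phi_x'\theta^*$ for some $\theta^*$, where the $m$ features are arbitrary. An algorithm receives the table of features and the sample, and returns a function $\hat V$. It may depend on $\mu,P,\gamma$ and $v$, but it is not told the renaming. Define

$$
\mathcal E_n(m,v)=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\,\|\hat V-V\|_1 ,
$$

where $\mathbb E$ is over the sample and the norm is that of the extension. The *convergence time* $n(\varepsilon)$ is the least $n$ with $\mathcal E_n\le\varepsilon$.

## 3. LS TD and the TD Error Variance

LS TD solves $\hat E[\phi_x\,\delta_{\phi'\theta}]=0$ for $\theta$, so its instrument is $\phi_x$. With a compact representation, this choice can lose all the benefit of a small $\sigma_{\rm TD}$, even under stationary sampling.

Take four states and one feature. Two states have features $\pm\sqrt v$, probability $(1-v)/2$ each, and reward zero. The other two have features $\pm1$, probability $v/2$ each, and a fair $\pm 1$ reward. Let every row of $P$ equal $\mu$. Then $V=0$ and $\sigma_{\rm TD}=v$.

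Here $E[\phi_x(\phi_x-\gamma\phi_y)]=v(2-v)$, $E[\phi_x^2r^2]=v$ and $E|\phi_x|\ge\sqrt v$. By the central limit theorem, $\sqrt n$ times the $L_1$ error of LS TD converges in law to the absolute value of a centered normal variable with standard deviation at least $1/2$, however small $v$ is. With the instrument $\operatorname{sgn}\phi_x$, the standard deviation is $\sqrt v$.

The conjecture should therefore be asked of the best algorithm, and the instrument must be chosen with care.

## 4. Previous Convergence Results

Linear TD converges under stationary sampling and can diverge otherwise (Tsitsiklis & Van Roy, 1997). Off-policy, its fixed point can also be arbitrarily poor (Kolter, 2011). The usual sufficient condition for stability is that $\operatorname{diag}(\mu)(I-\gamma P)$ be positive definite. Emphatic TD enforces this by reweighting the states (Sutton, Mahmood & White, 2016).

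Lazaric, Ghavamzadeh and Munos (2010) bound the error of LS TD along a sample path. The result closest to the conjecture is that of Duan, Wang and Wainwright (2021). For stationary sampling, they prove matching bounds for kernel LS TD in terms of $\sigma_{\rm TD}$. Their upper bound depends on a uniform bound on the orthonormalized features, which grows without limit in the example above. The off-policy bounds of Perdomo et al. (2023) and Amortila et al. (2026) require the LS TD matrix to be invertible and depend on its inverse.

Another line of work assumes only that the true value function lies in a given class. Xie and Jiang (2021) obtain polynomial bounds by comparing candidates in pairs, provided every next-state distribution is dominated by a fixed multiple of the sampling distribution. Foster et al. (2022) construct problems showing that ordinary concentrability is not enough. Jia et al. (2024) bound the sample complexity above and below through the concentrability of a chain in which indistinguishable states are merged. Amortila, Jiang and Szepesvári (2023) study optimal approximation factors for linear features.

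These results do not give the exponents of $\varepsilon$ and $\sigma_{\rm TD}$ that belong to a given pair $(\mu,P)$. We do borrow from them: pairwise comparison from Xie and Jiang, and the hiding of latent states among many copies from Foster et al. and Jia et al.

## 5. A Power Instrument Approach to TD Learning

### 5.1. The Sampling Index

For $0\le a\le1$, define

$$
w(a)=\sup_{z:X\to(0,\infty)}\frac{E[z(x)^{1-a}z(y)^a]}{E[z(x)]},
\qquad
a^*=\max\{a\in[0,1]:\gamma w(a)\le1\}.
$$

The numerator is concave in $z$, so $w(a)$ is the value of a concave program. Throughout, $p=1/a$. In the language of Lumer (1961), $w(a)$ is the numerical radius of $P$ on $L_p(\mu)$.

Given a function $u$, its *power instrument* is $\psi=\operatorname{sgn}(u)|u|^{p-1}$. Letting $z$ decrease to $|u|^p$ gives

$$
E[\psi(x)(u(x)-\gamma u(y))]\ \ge\ (1-\gamma w(a))\,\|u\|_p^p. \tag{2}
$$

Thus, when $\gamma w(a)<1$, every error $u$ is exposed by its own power instrument.

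We also use $\kappa=\max_x[\mu(I-\gamma P)^{-1}]_x/\mu_x$. Since $(I-\gamma P)^{-1}$ has nonnegative entries,

$$
\|(I-\gamma P)^{-1}f\|_1\le\kappa\|f\|_1. \tag{3}
$$

The following lemma, like the later ones, is proved in Appendix A.

**LEMMA 1.**

1. *The index is well defined and positive. If $a<a^*$, then $1-\gamma w(a)\ge(1-\gamma)(1-a/a^*)$.*
2. *$a^*=1$ if and only if $\mu$ is a discounted occupancy distribution, that is, $\mu=(1-\gamma)\rho(I-\gamma P)^{-1}$ for some distribution $\rho$.*
3. *$a^*>1/2$ if and only if $u'\operatorname{diag}(\mu)(I-\gamma P)u>0$ for all $u\neq0$.*
4. *If $\mu P\ne\mu$, then $a^*=\Theta(1-\gamma)$ as $\gamma\to1$.*
5. *Passing to an extension changes neither $w$ nor $\kappa$.*

### 5.2. Algorithm PIV TD

Let $F$ be a finite set of candidate functions $X\to[-1,1]$, linear or not, and let $\tau\ge0$ be a tolerance. Figure 1 defines Power Instrumental Variable TD (PIV TD).

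> 1. Set $s=n^{-1}\log(8n^3|F|^2)$ and $A=\{1/n,2/n,\dots,1\}$.
> 2. Say that $f\in F$ *passes* if, for every $g\in F$ and $a\in A$, the power instrument $\psi$ of $(f-g)/2$ satisfies
> $$|\hat E[\psi(x)\delta_f]|\le 2\sqrt{s\,\hat E[\psi(x)^2\delta_f^2]}+12s+2\tau .$$
> 3. Return the passing function $\hat f$ with the least $\hat E\delta_f^2$. If none passes, return any member of $F$.

*Figure 1.* PIV TD.

Least squares subject to an instrument test is the principle of the PULSE estimator (Jakobsen & Peters, 2022). Zanette and Wainwright (2022) apply families of test functions to Bellman residuals.

For linear features, the functions $\phi'\theta$ bounded by one form the unit ball of a normed space of dimension at most $m$. We take $F$ to be a $1/n$-net of this ball in the maximum norm, with $|F|\le(3n)^m$. Then $s\le Km\log n/n$. If $V$ is exactly representable we take $\tau=2/n$, and nothing is left to tune. The same construction applies to any bounded nonlinear approximator that is Lipschitz in its parameters.

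### 5.3. Convergence of Algorithm PIV TD

We need two standard concentration bounds.

**LEMMA 2.** *Let $ns\ge1$.*

1. *If $\xi_1,\dots,\xi_n$ are martingale differences with $|\xi_i|\le B$, then with probability at least $1-2ne^{-ns}$,*
$$|\hat E\xi|\le2\sqrt{s\hat E\xi^2}+2Bs.$$
2. *For independent copies of $W$ with $|W|\le B$, with probability at least $1-2e^{-ns}$,*
$$|\hat EW-EW|\le\sqrt{2sEW^2}+2Bs.$$
*If $W\ge0$, the right side is at most $EW/2+3Bs$.*

For $0<s\le v$, define the rate

$$
e_a(s,v)=\max_{s\le g\le v}s^{1/2}g^{a-1/2}=
\begin{cases}s^{1/2}v^{a-1/2},&a\ge1/2,\\ s^a,&a\le1/2.\end{cases}
$$

The next lemma compares the signal in (2) with the noise.

**LEMMA 3.** *Let $0<s\le\bar v$, $0<a\le1$, $\bar a=\max(a,1/2)$ and $L\ge1$. Put*

$$\eta(S)=s^{1/2}\,\bar v^{\,\bar a-1/2}(S+s)^{1-\bar a}.$$

*Let $u:X\to[-1,1]$ have power instrument $\psi$, and let $S=\|u\|_p^p$.*

1. *If $|W|\le3$ and $EW^2\le L\bar v$, then $\sqrt{sE[\psi^2W^2]}+s\le4L\,\eta(S)$.*
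2. *If $\gamma w(a)<1$ and $E[\psi(x)(u(x)-\gamma u(y))]\le L(\eta(S)+\tau)$, then*
$$\|u\|_p\le \frac{4L\,(e_a(s,\bar v)+\tau^a)}{1-\gamma w(a)}.$$

**THEOREM 1 (CONVERGENCE OF PIV TD FOR SAMPLED TRANSITIONS).** *Suppose some $f^*\in F$ satisfies $E\delta_{f^*}^2\le v$ and $E\,|E[\delta_{f^*}\mid x]|\le\tau$. Let $\bar v=v+s$. With probability at least $1-1/n$, all of the following hold.*

1. *For every $a\in A$ with $\gamma w(a)<1$,*
$$\|\hat f-f^*\|_p\le \frac{K\,(e_a(s,\bar v)+\tau^a)}{1-\gamma w(a)}.$$
2. *If $\mu$ is the discounted occupancy distribution of $\rho$, then*
$$\sum_x\rho_x|\hat f(x)-f^*(x)|\le \frac{K(\sqrt{s\bar v}+\tau)}{1-\gamma}.$$
3. *$\|\hat f-f^*\|_1\le K\kappa\sqrt{\bar v}$.*

The next theorem covers data from one sample path, as in the experiments of Bradtke and Barto. It needs no assumption on mixing or on the conditioning of the features.

**THEOREM 2 (CONVERGENCE OF PIV TD ALONG A SAMPLE PATH).** *Let the data be $n$ consecutive transitions of any Markov chain. Suppose some $f^*\in F$ is within $1/n$ of $V$ at every state, and let $\tau=2/n$. With probability at least $1-1/n$,*

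$$
\hat E|\hat f(x)-V(x)|\le\frac{K}{1-\gamma}\Big(\sqrt{s\,\hat E\delta_V^2}+s\Big).
$$

For a stationary path, $\hat E\delta_V^2$ has expectation $\sigma_{\rm TD}$, so this is the linear law for the error along the path. Both theorems are trivial when $s>1/4$, so we assume $s\le1/4$.

**Proof of Theorem 1:** For each instrument $\psi$ used to test $f^*$, apply Lemma 2(1) to $W-EW$, where $W=\psi\delta_{f^*}$. For each $f\in F$ and each instrument used to test it, apply Lemma 2(2) to $\psi\delta_f$, $\psi^2\delta_f^2$ and $\delta_f^2$. The total failure probability is at most $(2n^2|F|+6n|F|^2)e^{-ns}\le1/n$. Assume that no bound fails.

Since $|W|\le3$ and $|EW|\le\tau$,

$$
|\hat EW|\le\tau+2\sqrt s\,\big((\hat EW^2)^{1/2}+\tau\big)+12s\le 2\sqrt{s\hat EW^2}+12s+2\tau. \tag{4}
$$

So $f^*$ passes, and $\hat E\delta_{\hat f}^2\le\hat E\delta_{f^*}^2$.

Let $u=(\hat f-f^*)/2$, and let $\psi$ be its power instrument for some $a\in A$. Up to sign, $\psi$ is used to test both $\hat f$ and $f^*$. For each of these two functions $f$, Lemma 2(2) therefore gives

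$$
E\delta_f^2\le K\bar v,\qquad |E[\psi\delta_f]|\le K\Big(\sqrt{sE[\psi^2\delta_f^2]}+s+\tau\Big).
$$

Now $\delta_{f^*}-\delta_{\hat f}=2(u(x)-\gamma u(y))$. Lemma 3(1) yields

$$
E[\psi(x)(u(x)-\gamma u(y))]\le K(\eta(S)+\tau), \tag{5}
$$

and Lemma 3(2) gives the first claim.

For the second, take $a=1$, so that $\eta(S)=\sqrt{s\bar v}$. The left side of (5) is at least

$$E|u(x)|-\gamma E|u(y)|=(1-\gamma)\sum_x\rho_x|u(x)|.$$

For the third, note that $\|(I-\gamma P)u\|_1\le E|u(x)-\gamma u(y)|\le K\sqrt{\bar v}$, and apply (3). ∎

**Proof of Theorem 2:** The conditional mean of $W_i=\psi(x_i)\delta_{f^*,i}$ given the past is at most $\tau$ in absolute value. Subtracting it and applying Lemma 2(1) gives (4) again. So $f^*$ passes with probability at least $1-1/n$.

Let $u=(\hat f-f^*)/2$ and $\psi=\operatorname{sgn}u$. Since $y_i=x_{i+1}$, we have $\hat E|u(y)|\le\hat E|u(x)|+1/n$. Both functions pass and $\hat E\delta_{\hat f}^2\le\hat E\delta_{f^*}^2$, so

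$$
(1-\gamma)\hat E|u(x)|-\frac1n\le\hat E[\psi(x)(u(x)-\gamma u(y))]\le2\sqrt{s\hat E\delta_{f^*}^2}+12s+2\tau .
$$

The claim follows because $|\delta_{f^*}-\delta_V|\le2/n$ and $s\ge1/n$. ∎

### 5.4. A Recursive Version for Linear Features

PIV TD searches all of $F$. For linear features, the same exponents can be reached by least squares with a few instruments added one at a time. This version needs $a$ and a bound $v$ on $\sigma_{\rm TD}$.

Set $s=m\log n/n$ and $\bar v=v+s$, and assume $s\le1$. Let $\omega=\phi_x-\gamma\phi_y$. For $\xi$ in the Euclidean unit ball, let $[\xi]$ be $\xi$ with its coordinates rounded toward zero to multiples of $n^{-2}$. With $u=\phi'[\xi]$ and $\psi$ its power instrument, define

$$
b_\xi=\frac{\hat E[\psi\,\omega]}{\eta(\hat E|u(x)|^p)},\qquad d_\xi=\frac{\hat E[\psi\, r]}{\eta(\hat E|u(x)|^p)}.
$$

> 1. Set $\Gamma=I+\hat E[\omega\omega']/\bar v$ and $g=\hat E[\omega r]/\bar v$.
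> 2. Compute a basis $\xi_1,\dots,\xi_m$ orthonormal for the inner product given by $\Gamma$.
> 3. If some basis vector $\xi$ has $|b_\xi'\xi|>1$, add $b_\xi b_\xi'$ to $\Gamma$, add $d_\xi b_\xi$ to $g$, and go to step 2.
> 4. Return $\hat\theta=\Gamma^{-1}g$.

*Figure 2.* Recursive PIV TD.

**THEOREM 3 (CONVERGENCE OF RECURSIVE PIV TD).** *Suppose $V=\phi'\theta^*$, where $\theta^*$ and all $\phi_x$ have Euclidean norm at most one. Suppose also that $\sigma_{\rm TD}\le v$ and $\gamma w(a)<1$. The algorithm stops after at most $Km\log n$ additions. With probability at least $1-1/n$,*

$$
\|\phi'\hat\theta-V\|_p\le \frac{Km\sqrt{\log n}\;e_a(s,\bar v)}{1-\gamma w(a)}.
$$

**Proof of Theorem 3:** Each addition multiplies $\det\Gamma$ by $1+b_\xi'\Gamma^{-1}b_\xi\ge1+(b_\xi'\xi)^2>2$. Since $\eta\ge s\ge1/n$, each $b_\xi$ has norm at most $2n$. After $J$ additions we have $2^J\le(1+4n+4Jn^2)^m$, so $J\le Km\log n$.

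There are at most $(2n^2+1)^m$ rounded vectors. For each one, put $D=u(x)-\gamma u(y)$. Apply Lemma 2(2), with $Ks$ in place of $s$, to $\psi\delta_V$, $\psi D$, $D^2$, $|u(x)|^p$ and $\delta_V^2$. With probability at least $1-1/n$, all the bounds hold. In particular, $\eta(\hat E|u(x)|^p)$ and $\eta(S)$ agree within a factor $K$.

Since $E[\psi\delta_V]=0$, Lemma 3(1) gives $|d_\xi-b_\xi'\theta^*|\le K$ for every $\xi$. The output minimizes

$$
\theta'\theta+\hat E(r-\omega'\theta)^2/\bar v+\sum_{\text{added }\xi}(d_\xi-b_\xi'\theta)^2,
$$

whose value at $\theta^*$ is at most $K(1+J)$. Hence $(\hat\theta-\theta^*)'\Gamma(\hat\theta-\theta^*)\le Km\log n$. In the final basis, $\hat\theta-\theta^*=\sum_k t_k\xi_k$ with $\sum_k|t_k|\le Km\sqrt{\log n}$.

Each final basis vector $\xi$ satisfies $\xi'\xi\le1$, $\hat E(\omega'\xi)^2\le\bar v$ and $|b_\xi'\xi|\le1$. Rounding changes $\omega'\xi$ by at most $2/n$. So $ED^2\le K\bar v$ and $|\hat E[\psi D]|\le K\eta(S)$. Lemmas 2(2) and 3(1) give $E[\psi D]\le K\eta(S)$, and Lemma 3(2) gives

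$$\|\phi'\xi\|_p\le \|u\|_p+\frac1n\le \frac{Ke_a(s,\bar v)}{1-\gamma w(a)}.$$

The triangle inequality completes the proof. ∎

## 6. Limits on Every Algorithm

### 6.1. Errors That No Instrument Exposes

When $\gamma w(a)>1$, some function escapes its own power instrument. A lower bound needs much more: a function that escapes *every* instrument computed from its values. The next lemma shows that a random mixture of rescaled functions always achieves this, while keeping a finite $p$th moment. It is the main step of the paper.

**LEMMA 4.** *Let $a^*<a\le1$. There exist $\gamma_1\in(0,\gamma)$, $\Lambda\ge1$ and a random function $h:X\to[1,\infty)$, independent of the transition $(x,y)$, such that:*

1. *$\max h\le\Lambda\min h$ and $E(\max h)^p<\infty$;*
2. *$\Pr\{\min h=1\}>0$, and for each $T$ only finitely many outcomes have $\min h\le T$;*
3. *$\gamma_1E[h(y)\mid h(x)=t]=t$ for every possible value $t$.*

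### 6.2. The Exact Exponent

**THEOREM 4 (OPTIMAL DEPENDENCE ON THE TD ERROR VARIANCE).** *Fix any $P$, $\mu$ and $\gamma$. Let $a\in(a^*,1)$ or $a=1$. Whenever $m/n\le v\le1$,*

$$
c\,\min\{\sqrt v,\ e_a(m/n,v)\}\ \le\ \mathcal E_n(m,v)\ \le\ C(\log n)^2\min\{\sqrt v,\ e_{a^*}(m/n,v)\}.
$$

*If $\mu$ is the discounted occupancy distribution of $\rho$, and the error is weighted by $\rho\otimes\pi$, then the optimal error lies between $1/6$ and $K\log n$ times*

$$\min\Big\{1,\ \frac{\sqrt{mv/n}}{1-\gamma}\Big\}.$$

Solving for $n$, with $\varepsilon$ small compared with $v$, gives (1). The second part includes stationary sampling, where $\rho=\mu$, and is sharp in the horizon as well.

A compact representation is seldom exact. Define $\mathcal A_n(m,\tau)$ in the same way as $\mathcal E_n$, with two changes. There is no restriction on $\sigma_{\rm TD}$, and we require only that $\|V-\phi'\theta\|_1\le\tau$ for some $\phi'\theta$ bounded by one.

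**THEOREM 5 (OPTIMAL AMPLIFICATION OF APPROXIMATION ERROR).** *If $0<a<a^*$ and $0<\tau\le1$, then $\limsup_n\mathcal A_n(m,\tau)\le C\tau^a$. If $a^*<a<1$ and $0<\tau\le c$, then $\mathcal A_n(m,\tau)\ge c\tau^a$ for all $m$ and $n$.*

**Proof of Theorem 4:** Write $s_0=m/n$.

*Upper bounds.* Run PIV TD on the net of Section 5.2 with $\tau=2/n$. The net point $f^*$ nearest to $V$ meets the hypotheses of Theorem 1, with $2v+8/n^2$ in place of $v$. Thus $s\le Ks_0\log n$ and $\bar v\le Kv\log n$. By Lemma 1(5), $w$ and $\kappa$ are those of $(\mu,P)$.

Let $a'$ be the largest point of $A$ not exceeding $a^*(1-1/\log n)$. It exists for all but finitely many $n$, and those are absorbed in $C$. Lemma 1(1) gives $1-\gamma w(a')\ge(1-\gamma)/\log n$. Since $s_0\ge1/n$ and $a^*-a'\le2/\log n$,

$$e_{a'}(s,\bar v)+\tau^{a'}\le K\log n\;e_{a^*}(s_0,v).$$

Parts 1 and 3 of Theorem 1 now give the first upper bound, and part 2 gives the second. The net and the failure event add at most $3/n$.

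*A testing bound.* We use Assouad's method (Tsybakov, 2009). Let $\theta$ be uniform on $\{\pm\varepsilon\}^m$. Suppose that reversing any one coordinate changes the law of the data by at most $1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is then at most $1/2$. So for $|t|\ge1$, every estimate of $t\theta_k$ has mean absolute error at least $\varepsilon/2$. We also use that two random signs with means $\pm\beta$, where $|\beta|\le1/2$, have divergence at most $4\beta^2$.

*The case $a=1$.* Let $Q$ be the identity on $\{1,\dots,m\}$, with $\pi$ uniform. In component $k$, let the feature vector be the $k$th unit vector $\mathbf e_k$, and let the reward be $\pm\sqrt v$ with mean $(1-\gamma)\theta_k$. Then $V=\theta_k$ there, and $\sigma_{\rm TD}\le v$.

Take $\varepsilon=\min\{1,\sqrt{vs_0}/(3(1-\gamma))\}$. The divergence is at most $4/9$, so the mean error at every state is at least $\varepsilon/2$. This proves the lower bound for $a=1$ and the lower bound in the second part.

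*The construction for $a^*<a<1$.* Take $h$ from Lemma 4, fix $T\ge1$, and condition on $\min h\le T$. Now $h$ has finitely many outcomes, and

$$
h\le\Lambda T,\qquad \Pr\{\max h>T\}\le CT^{-p},\qquad E(\max h)^2\le C(1+T^{2-p}). \tag{6}
$$

Property 3 still holds for $t\le T$, because $h(x)=t$ then implies the conditioning event.

Define $\lambda\in(0,1)$ by $\gamma(1-\lambda)=\gamma_1$. The chain $Q$ has a *hub* and states $(k,\varsigma,h)$, where $1\le k\le m$ and $\varsigma=\pm1$. From the hub it draws $k$ and $\varsigma$ uniformly and $h$ from its conditioned law, independently. From any other state it moves to the hub with probability $\lambda$ and otherwise stays put. The hub has stationary probability $\lambda/(1+\lambda)\le1/2$.

At the hub, the features and rewards are zero. At $(x,k,\varsigma,h)$, the feature vector is $\varsigma h(x)\mathbf e_k$, and the reward is zero unless the transition enters the hub. In that case the reward is $\pm B(h(x))$, with mean

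$$
\frac{\theta_k\varsigma\,\big(h(x)-\gamma_1Ph(x)\big)}{\lambda},
\qquad\text{where}\qquad
B(t)=\begin{cases}\varepsilon\Lambda t/\lambda,&t\le T,\\1,&t>T.\end{cases}
\tag{7}
$$

This mean is at most $\varepsilon\Lambda h(x)/\lambda$ in absolute value. The rewards are therefore well defined and bounded by one if

$$
\varepsilon\Lambda^2T/\lambda\le1/2. \tag{8}
$$

The function $\phi'\theta$ satisfies the Bellman equation. Away from the hub, the expected reward is $\theta_k\varsigma(h-\gamma_1Ph)$ and the discounted next value is $\theta_k\varsigma\gamma_1Ph$. At the hub, the next value has mean zero because $\varsigma$ is symmetric. So $V=\phi'\theta$. By (6) and (8), $|V|\le1$ and

$$
\sigma_{\rm TD}\le3\,E[r^2+V(x)^2+V(y)^2]\le C(T^{-p}+\varepsilon^2). \tag{9}
$$

*What the features reveal.* Suppose first that the algorithm sees only the two feature vectors and the reward of each transition. It must then predict $V$ at a fresh sampled state from that state's features.

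The law of the feature vectors does not depend on $\theta$. A nonzero reward occurs only when the first vector is some $\varsigma t\,\mathbf e_k$ and the second is zero. Entering the hub is independent of $(x,h)$. Given this observation, the reward is therefore $\pm B(t)$ with mean

$$\theta_k\varsigma\,\big(t-\gamma_1E[h(y)\mid h(x)=t]\big)/\lambda.$$

For $t\le T$ this mean is zero, so the reward carries no information about $\theta$. For $t>T$ it is at most $\varepsilon\Lambda^2T/\lambda$ in absolute value. By (6), reversing $\theta_k$ changes the law of the sample by a divergence of at most

$$
C\,s_0^{-1}\,T^{-p}(\varepsilon T)^2. \tag{10}
$$

Let $g=v$ if $a\ge1/2$, and $g=s_0$ otherwise. Set

$$T=(c_1g)^{-a},\qquad \varepsilon=c_2\min\{\sqrt v,e_a(s_0,v)\}.$$

Then $T^{-p}=c_1g\le c_1v$ and $\varepsilon T\le c_2c_1^{-a}\sqrt{s_0/g}$, where $s_0\le g$. Choose $c_1$ small, and then $c_2$ small. Condition (8) holds, (9) is at most $v$, and (10) is at most $1/2$. The fresh state lies off the hub with probability at least $1/2$, so the testing bound gives mean error at least $\varepsilon/4$.

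*State names do not help.* Add to $Q$ a label that is redrawn uniformly from $\{1,\dots,N\}$ at each step and affects nothing else. Rename the states by a uniformly random permutation that preserves feature vectors. The feature table does not depend on this permutation.

With probability at least $1-(2n+1)^2/N$, the $2n$ observed states and the fresh state have distinct labels. Given all the features and rewards, their names are then uniformly random distinct names with those features, whatever $\theta$ is. An algorithm that sees only features can generate such names itself. It can thus imitate any algorithm that sees names.

We may clip all outputs to $[-1,1]$, so the two mean errors differ by at most $2(2n+1)^2/N$. Let $N\to\infty$. ∎

**Proof of Theorem 5:** For the upper bound, let $f^*$ be the net point nearest to $\phi'\theta$. We have $E[\delta_f\mid x]=(\gamma P-I)(f-V)(x)$ and $\|Pf\|_1\le w(1)\|f\|_1$. So Theorem 1 applies with $v=9$ and tolerance $(1+w(1))\tau+2/n$. Use part 1 at points of $A$ tending to $a$, and let $n\to\infty$.

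For the lower bound, it suffices to take $m=1$. Use the preceding construction with $\varepsilon=c_2/T$, but set the reward to zero wherever $h(x)>T$. The observed features and rewards now have the same law for both signs of $\theta$. By the preceding arguments, every algorithm has mean distance at least $\varepsilon/4$ from $\phi\theta$ once $N$ is large.

The deleted expected reward is at most $c_2\Lambda^2$ in size, on a set of probability at most $CT^{-p}$. Hence $|V|\le1$ for small $c_2$, and (3) gives $\|V-\phi\theta\|_1\le CT^{-p}$. Choose $T$ so that this bound equals $\tau$. The mean distance from $V$ is then at least $c\tau^a-\tau$. Since $a<1$, this is at least $c\tau^a/2$ for small $\tau$. ∎

## 7. Choosing a Sampling Distribution

Table 2 combines Theorem 4 with Lemma 1.

*Table 2.* Optimal convergence time, up to logarithms and arbitrarily small changes in the exponents.

| Sampling distribution | Index | Convergence time |
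|---|---|---|
| a discounted occupancy | $a^*=1$ | $m\,\sigma_{\rm TD}/\varepsilon^2$ |
| not an occupancy, but $\operatorname{diag}(\mu)(I-\gamma P)$ is positive definite | $1/2<a^*<1$ | $m\,\sigma_{\rm TD}^{2a^*-1}/\varepsilon^2$ |
| all others | $a^*\le1/2$ | $m/\varepsilon^{1/a^*}$ |

The first row contains stationary sampling, and also sampling at a geometric time after a restart. The boundary between the last two rows is the classical stability condition for linear TD. Theorem 4 shows that this boundary limits every algorithm: when $a^*<1/2$, none attains the $\varepsilon^{-2}$ rate.

As an example, take the two-state chain of Tsitsiklis and Van Roy (1996), in which both states lead to the second, and sample the states equally. Writing $t=z(1)/z(2)$, the condition $\gamma w(a)\le1$ says that $\gamma t^{1-a}-t\le1-\gamma$ for all $t>0$. Maximizing over $t$ gives

$$a(1-a)^{(1-a)/a}\gamma^{1/a}\le1-\gamma.$$

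On extensions of this chain, the linear law holds for $\gamma\le1/2$. At $\gamma=0.7$, the time scales as roughly $\sigma_{\rm TD}^{0.51}/\varepsilon^2$. The $\varepsilon^{-2}$ rate is lost for $\gamma>2\sqrt2-2$. At $\gamma=0.99$, the time scales as roughly $\varepsilon^{-28}$.

By Lemma 1(4), this deterioration occurs for every chain and every nonstationary $\mu$, however close to stationary it is. Consequently, for fixed $(\mu,P)$, a bound on convergence time that is polynomial in $m$, $1/\varepsilon$ and $1/(1-\gamma)$ exists if and only if $\mu$ is stationary.

## 8. Conclusion

For compact representations, the conjectured linear dependence on $\sigma_{\rm TD}$ is attainable exactly when states are sampled from a discounted occupancy distribution. Even then, the instrument of LS TD does not in general attain it. For every other sampling distribution, the index $a^*$ gives the exponents that replace it, and also the exponent with which approximation error is amplified. PIV TD attains these exponents without knowing the index.

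The lower bounds concern the worst features on an extension, so a particular representation may behave better. They assume independent transitions, and Theorem 4 covers $n\ge m/v$, which is the relevant range as $\varepsilon\to0$. When $a^*<1$, we determine the exponents but not the remaining subpolynomial factors. The polynomial-time algorithm loses a factor of about $m$ in accuracy, and we do not know whether that loss is necessary.

## Appendix A. Proofs of Lemmas

**Proof of Lemma 1:** (1) For fixed $z$, the quantity $E[z(x)(z(y)/z(x))^a]$ is continuous and log-convex in $a$. So $\log w$ is convex and lower semicontinuous. Its endpoint values are finite, since $w(0)=1$ and $w(1)=\max_x(\mu P)_x/\mu_x$. Hence $w$ is continuous on $[0,1]$, and $a^*$ exists and is positive. For $a<a^*$, convexity gives

$$\gamma w(a)\le\gamma^{1-a/a^*}\le1-(1-\gamma)(1-a/a^*).$$

(2) The condition $\gamma w(1)\le1$ says that $\rho=(\mu-\gamma\mu P)/(1-\gamma)$ is nonnegative. Its entries always sum to one.

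(3) The quadratic form equals $E[u(x)^2-\gamma u(x)u(y)]$. It does not increase when $u$ is replaced by $|u|$, so its minimum on $\|u\|_2=1$ is $1-\gamma w(1/2)$. By part 1 and continuity, this is positive exactly when $a^*>1/2$.

(4) Choose $x^\circ$ with $(\mu P)_{x^\circ}>\mu_{x^\circ}$. Let $z$ equal $1+t$ there and $1$ elsewhere. For small $t>0$,

$$
\beta=\frac{E[z(x)\log(z(y)/z(x))]}{E[z(x)]}=t\big((\mu P)_{x^\circ}-\mu_{x^\circ}\big)+O(t^2)>0.
$$

Jensen's inequality and log-convexity give $e^{\beta a}\le w(a)\le w(1)^a$. Neither bound depends on $\gamma$, so $a^*=\Theta(\log(1/\gamma))$ as $\gamma\to1$.

(5) Let $(j,j')$ be a stationary transition of $Q$. Given $\tilde z$ on the extension, put $z(x)=\sum_j\pi_j\tilde z(x,j)$. For fixed $x$ and $y$, Hölder's inequality gives

$$E_{j,j'}[\tilde z(x,j)^{1-a}\tilde z(y,j')^a]\le z(x)^{1-a}z(y)^a.$$

So $w$ does not increase. Functions of $x$ alone show that it does not decrease. The claim for $\kappa$ follows from $(\mu\otimes\pi)(P\otimes Q)^k=\mu P^k\otimes\pi$. ∎

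**Proof of Lemma 2:** Part 2 is Bernstein's inequality (Boucheron, Lugosi & Massart, 2013). Its last statement follows from $EW^2\le B\,EW$.

For part 1, use $e^{t-t^2}\le1+t$ for $t\ge-1/2$. It shows that $\exp(\pm\lambda\sum\xi_i-\lambda^2\sum\xi_i^2)$ has expectation at most one when $0<\lambda\le1/(2B)$. By Markov's inequality and a union bound, with the stated probability

$$|\hat E\xi|\le\lambda\hat E\xi^2+s/\lambda\qquad\text{for all }\lambda=1/(2Bj),\ 1\le j\le n.$$

Take $j=\max\{1,\lceil(\hat E\xi^2/s)^{1/2}/(2B)\rceil\}$, which is at most $n$. ∎

**Proof of Lemma 3:** (1) Since $\bar v\ge s$, we have $\eta(S)\ge s$. If $a\le1/2$, then $\psi^2\le|u|^p$, so $E[\psi^2W^2]\le9S$. If $1/2<a<1$, Hölder's inequality and $|W/3|\le1$ give

$$
E[\psi^2W^2]\le9\,S^{2-2a}\big(E|W/3|^{2/(2a-1)}\big)^{2a-1}\le9\,S^{2-2a}(L\bar v)^{2a-1}.
$$

If $a=1$, then $E[\psi^2W^2]\le L\bar v$. In each case, $\sqrt{sE[\psi^2W^2]}\le3L\eta(S)$.

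(2) If $S\le s$, then $\|u\|_p\le s^a\le e_a(s,\bar v)$. Otherwise put $\Delta=1-\gamma w(a)\le1$. By (2), at least one of

$$
S\le2L\tau/\Delta,\qquad S^{\bar a}\le4L\,s^{1/2}\bar v^{\,\bar a-1/2}/\Delta
$$

holds. Raise the first to the power $a$, or the second to the power $a/\bar a$. Both powers are at most one. ∎

**Proof of Lemma 4:** We use a classical theorem of S. Bernstein (see Powers & Reznick, 2000). *If a real polynomial $A$ is strictly positive on $[0,1]$, then for every sufficiently large $N$ it can be written as $A(t)=\sum_{j=0}^N\beta_jt^j(1-t)^{N-j}$ with all $\beta_j\ge0$.* It follows that

$$A(t)/(1-t)^N=\sum_j\beta_j\,t^j(1-t)^{-j}$$

has nonnegative Taylor coefficients.

*Step 1: finitely many functions cover all exponents.* Choose $p_1>p$ with $1/p_1>a^*$. For each $q\in[1,p_1]$ we have $\gamma w(1/q)>1$. So some positive function $h=z^{1/q}$ satisfies

$$
E\big[h(x)^{q-1}(\gamma h(y)-h(x))\big]>0. \tag{11}
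$$

This condition is open in $q$. By compactness, finitely many functions $h_1,\dots,h_k$ suffice for all of $[1,p_1]$.

Since $\gamma w(1)>1$, some state $x^\circ$ has $\gamma(\mu P)_{x^\circ}>\mu_{x^\circ}$. Let $h_0$ equal a large constant at $x^\circ$ and $1$ elsewhere. Then $h_0$ satisfies (11) for $q=1$.

These strict inequalities survive small perturbations, uniformly in $q$. We may therefore replace $\gamma$ by some $\gamma_1<\gamma$ and round all values of the $h_i$ to integer powers of one number $b>1$. After rescaling each function, $h_i=b^{\ell_i}$, where $\ell_i$ is integer valued with minimum zero.

*Step 2: a polynomial identity.* Define the polynomials

$$
H_i(\zeta)=E\Big[\zeta^{\ell_i(x)}\Big(\gamma_1\frac{h_i(y)}{h_i(x)}-1\Big)\Big].
$$

The value $H_i(b^q)$ is the left side of (11) with $\gamma_1$ in place of $\gamma$. So at each point of $[b,\zeta_1]$, where $\zeta_1=b^{p_1}$, some $H_i$ is positive.

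The polynomial $H_0$ has just one nonconstant term. Its coefficient is negative because $h_0$ is largest at $x^\circ$. As $H_0(b)>0$, it follows that $H_0>0$ on $[0,b]$.

Thus $\sum_{i=0}^k\max(H_i,0)\,H_i>0$ on $[0,\zeta_1]$. Approximate each $\max(H_i,0)$ uniformly and strictly from above by a polynomial $A_i$. If the approximation is close enough, then $A_i>0$ and $\sum_{i=0}^kA_iH_i>0$ on $[0,\zeta_1]$.

Add the constant function $h_{k+1}=1$, for which $H_{k+1}=\gamma_1-1$, and set $A_{k+1}=\sum_{i=0}^kA_iH_i/(1-\gamma_1)$. All the $A_i$ are now positive on $[0,\zeta_1]$, and

$$
\sum_{i=0}^{k+1}A_iH_i=0. \tag{12}
$$

*Step 3: from polynomials to probabilities.* By Bernstein's theorem, for one sufficiently large $N$ all the series

$$
\frac{A_i(\zeta)}{(1-\zeta/\zeta_1)^N}=\sum_{j\ge0}g_{ij}\,\zeta^j
$$

have nonnegative coefficients. Also $g_{i0}=A_i(0)>0$. The series converge for $|\zeta|<\zeta_1$, so $\sum_{i,j}g_{ij}b^{pj}<\infty$.

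Draw $(i,j)$ with probability proportional to $g_{ij}$, and set $h=b^jh_i$. Then $\min h=b^j$, and properties 1 and 2 hold with $\Lambda=\max_i\max h_i$.

Finally, divide (12) by $(1-\zeta/\zeta_1)^N$ and take the coefficient of $\zeta^l$. The result is

$$
E\Big[\Big(\gamma_1\frac{h(y)}{h(x)}-1\Big)\mathbf 1\{h(x)=b^l\}\Big]=0\qquad\text{for every }l\ge0,
$$

which is property 3. ∎

## References

Amortila, P., Huang, A., Krishnamurthy, A. & Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. *International Conference on Learning Representations*. arXiv:2601.19030.

Amortila, P., Jiang, N. & Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. *International Conference on Machine Learning*.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bradtke, S. J. & Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22:33–57.

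Duan, Y., Wang, M. & Wainwright, M. J. (2021). Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D. & Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *Conference on Learning Theory*. arXiv:2111.10919.

Jakobsen, M. E. & Peters, J. (2022). Distributional robustness of K-class estimators and the PULSE. *The Econometrics Journal*, 25:404–432.

Jia, Z., Rakhlin, A., Sekhari, A. & Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *Conference on Learning Theory*. arXiv:2403.17091.

Kolter, J. Z. (2011). The fixed points of off-policy TD. *Advances in Neural Information Processing Systems*, 24.

Lazaric, A., Ghavamzadeh, M. & Munos, R. (2010). Finite-sample analysis of LSTD. *International Conference on Machine Learning*.

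Lumer, G. (1961). Semi-inner-product spaces. *Transactions of the American Mathematical Society*, 100:29–43.

Perdomo, J. C., Krishnamurthy, A., Bartlett, P. & Kakade, S. (2023). A complete characterization of linear estimators for offline policy evaluation. *Journal of Machine Learning Research*, 24. arXiv:2203.04236.

Powers, V. & Reznick, B. (2000). Polynomials that are positive on an interval. *Transactions of the American Mathematical Society*, 352:4677–4692.

Sutton, R. S., Mahmood, A. R. & White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *Journal of Machine Learning Research*, 17.

Tsitsiklis, J. N. & Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94.

Tsitsiklis, J. N. & Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42:674–690.

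Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xie, T. & Jiang, N. (2021). Batch value-function approximation with only realizability. *International Conference on Machine Learning*. arXiv:2008.04990.

Zanette, A. & Wainwright, M. J. (2022). Bellman residual orthogonalization for offline reinforcement learning. *Advances in Neural Information Processing Systems*, 35.
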